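# THE OPTIMAL EXPONENT OF SMOOTH CONVEX MINIMIZATION WHEN THE NORM IS GIVEN BY AN ORACLE

Claude

*Autonomous unpublished manuscript*

Methods of smooth convex minimization are studied which learn about the norm only by maximizing linear forms over its unit ball. For every infinite-dimensional Banach space $E$, the supremum of their dimension-free convergence exponents, on norms close to those of finite-dimensional quotients of $E$, is expressed through the almost monotone basic sequences of $E^*$. This value is approached with a bounded number of maximizations per gradient, and cannot be exceeded with polynomially many, even by randomized methods. For Lipschitz gradients it takes every value in $(1,2)$ on spaces isomorphic to Hilbert space.

## Introduction.

The subject of this paper is the problem

$$\min\{f(x)\mid x\in X\},\tag{1}$$

where $X$ is a reflexive real Banach space, for instance a finite-dimensional one. The function $f$ is convex, has a minimizer of norm at most $R$, and satisfies $\|f'(x)-f'(y)\|_*\le L\|x-y\|^\nu$. We denote this class by $\mathscr F(X)$. Throughout, $0<\nu\le1$ and $\sigma=1+\nu$.

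Nemirovskii and Nesterov /1/ call $X$ *$r$-smooth*, $1<r\le2$, if the derivative of $\|\cdot\|_*^r$ is Hölder of order $r-1$. In such a space the error of their method after $N$ gradient evaluations is

$$O(LR^\sigma N^{-\omega(r)}),\qquad \omega(r)=2\sigma-1-\sigma/r.\tag{2}$$

Their method touches the norm only through the mapping $e$, where $e(\varphi)$ maximizes the functional $\varphi$ over the unit ball. (Thus $\|\varphi\|_*=\langle\varphi,e(\varphi)\rangle$.) We ask how far (2) can be improved by methods which share this feature.

A simple situation shows what is at stake. Let $\nu=1$, and let the norm of $X=\mathbb R^n$ be within a factor $D$ of some Euclidean norm. If that Euclidean norm is known, the method of /2/ has error $O(D^2LR^2N^{-2})$. If only $e$ is available, the conditional gradient method has error $O(LR^2N^{-1})$, while (2) need not apply at all. One might hope to regain the order $N^{-2}$ by spending many evaluations of $e$ on a search for a good prox-function. We shall see that, for every $D>1$, some exponent greater than 1 is attainable uniformly in $n$, but that polynomially many evaluations do not give the exponent 2. For $D>2$ they give at most $4/3$.

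The general answer involves the following quantity. A sequence $g_1,\dots,g_m$ is *$K$-basic* if

$$\Big\|\sum_{i\le k}a_ig_i\Big\|\le K\Big\|\sum_{i\le m}a_ig_i\Big\|$$

for all real $a_i$ and all $k\le m$. Zero terms are allowed. A space $E$ satisfies *condition $G(q,K,C)$* if every $K$-basic sequence in $E^*$ obeys

$$\Big\|\sum g_i\Big\|\le C\Big(\sum\|g_i\|^q\Big)^{1/q}.$$

We put

$$r_*=r_*(E)=\sup\{q\ge1\mid G(q,K,C)\text{ holds for some }K>1,\ C<\infty\}.\tag{3}$$

For infinite-dimensional $E$, Dvoretzky's theorem gives $1\le r_*\le2$. Estimates of this kind go back to V.I. and N.I. Gurarii /3/ and James /4/. By /4/, in a superreflexive space they hold for every $K$ with some $q>1$.

In Sect. 1 we obtain (2) for every $r\in(1,r_*)$, with $O(N)$ evaluations of $e$ and no smoothness of the norm. In Sect. 2 we show that $\omega(r_*)$ cannot be exceeded on the $n$-dimensional norms within a factor $1+\eta$ of quotients of $E$. Here $\eta>0$ is arbitrary, $n$ is large, and the method may be randomized and evaluate $e$ as many as $\exp(c\eta^2n/N^4)$ times. In Sect. 3 we show that $r_*$ can be larger than the smoothness exponent of the given norm, and smaller than that of an equivalent norm.

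For a known $L_p$ norm, lower bounds are proved in /5, 6/. For other known norms one can choose a prox-function by Pisier's renorming theorem /7/; see /8, 9/. It is observed in /9/ that this does not yield an efficiently computable prox-function, and the algorithm of /10/ for the related online problem takes time exponential in $n$. The recent methods of /11, 12/ concern a ball and a smoothness norm which differ but are both known. A loss of acceleration under variable preconditioning was established in /13/ for methods of conjugate gradient type. These works do not determine the rate in the present model. The techniques we borrow are credited where they are used.

We write $f^*$ for the optimal value, $|\cdot|$ for the standard Euclidean length, and $\|\cdot\|_q$ for the $\ell_q$ norm. The mapping $e$ is a fixed selection with $e(0)=0$. A sequence remains $K$-basic if we delete terms, multiply terms by scalars, or sum consecutive groups of terms. We shall also use the following fact.

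**(A)** *If every $K$-basic sequence of $N$ terms in the unit ball of $E^*$ has a sum of norm at most $C'N^{1/p}$, for all $N$, then for each $1\le q<p$ condition $G(q,K,C)$ holds with some $C$.*

Indeed, let $\sum\|g_i\|^q=1$. At most $2^{(j+1)q}$ terms have norm in $(2^{-j-1},2^{-j}]$. Their sum has norm at most $C'2^{-j}2^{(j+1)q/p}$, and these bounds are summable over $j\ge0$.

## 1. A method which needs no smoothness of the norm.

**1.** In this section $X$ satisfies $G(q,K,C)$, where $1<r<q\le2$, $K>1$ and $C\ge1$. Choose an integer $B\ge2$ and the reciprocal $\xi$ of a positive integer so that

$$1+CB^{1/q-1/2}\le B^{1/r-1/2},\qquad 6B^2\xi\le1-1/K.$$

Put $\Gamma=B^{2/r-1}$, $\Lambda=B\xi^{-2}$ and $P=(1+2/\xi)^B$. Then $\Gamma\ge4$.

For $S_1,\dots,S_B\in X^*$ let $\hat S_i=S_i/\|S_i\|_*$, with $\hat S_i=0$ if $S_i=0$, and let

$$\mathcal V_i=\Big\{e\Big(\sum_{j<i}b_j\hat S_j\Big)\ \Big|\ b_j\in\xi\mathbb Z\cap[-1,1]\Big\}.\tag{1.1}$$

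These sets increase with $i$ and have at most $P$ elements. The following lemma is a quantitative form of Mazur's construction of basic sequences.

**Lemma 1.** *For any $S_1,\dots,S_B\in X^*$,*

$$\Big\|\sum_iS_i\Big\|_*^2\le\Gamma\sum_i\|S_i\|_*^2+\Lambda\sum_i\sum_{v\in\mathcal V_i}\langle S_i,v\rangle^2.\tag{1.2}$$

*Proof.* By homogeneity, let $\sum\|S_i\|_*^2=1$. The left side is at most $B=\Lambda\xi^2$. We may therefore assume that $|\langle S_i,v\rangle|\le\xi$ for all $i$ and all $v\in\mathcal V_i$.

We claim that the $S_i$ with $\|S_i\|_*\ge1/B$ form a $K$-basic sequence. Take coefficients $a_i$ supported on these indices, with $\max|a_i|=1$. Put $\varphi_k=\sum_{i\le k}a_i\hat S_i$ and $\mu=\max_k\|\varphi_k\|_*$. Then $\mu\ge1/2$.

Suppose the maximum is attained at $k<B$. Rounding $a_1,\dots,a_k$ to the grid changes $\varphi_k$ by at most $B\xi$ in norm. Hence some $v\in\mathcal V_{k+1}$ satisfies $\langle\varphi_k,v\rangle\ge\mu-2B\xi$. Also $|a_i\langle\hat S_i,v\rangle|\le B\xi$ for $i>k$. Therefore

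$$\|\varphi_B\|_*\ge\langle\varphi_B,v\rangle\ge\mu-3B^2\xi\ge\mu/K,$$

which proves the claim.

The remaining $S_i$ have total norm at most 1. Condition $G(q,K,C)$ and Hölder's inequality now give $\|\sum S_i\|_*\le1+CB^{1/q-1/2}\le\Gamma^{1/2}$. The lemma is proved.

**2.** We describe the method for $N=B^h$. For other $N$, the largest power of $B$ not exceeding $N$ is used.

For $d=0,\dots,h$, divide $\{1,\dots,N\}$ into $B^d$ consecutive *segments of depth $d$*, of equal length. The method generates functionals $g_1,\dots,g_N$, and we write $S(I)=\sum_{t\in I}g_t$. If $I_1,\dots,I_B$ are the successive parts of one segment, $\mathcal V(I_i)$ denotes the set (1.1) formed from $S(I_1),\dots,S(I_{i-1})$. It is computed once, when the iteration number enters $I_i$. Let $I(d,k)$ be the segment of depth $d$ containing $k$.

*Step 0.* Set $y_0=0$ and

$$\Theta=(1+\Lambda P)N^{2/r-1},\qquad b=R\Theta^{1/2}N^{-3/2},\qquad \bar L=Lb^{\sigma-2}.$$

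*Step 1.* For $k=1,\dots,N$ compute

$$z_k=\Lambda\sum_{d=1}^h\Gamma^{d-1}\sum_{v\in\mathcal V(I(d,k))}\Big\langle\sum_{t\in I(d,k),\ t<k}g_t,\ v\Big\rangle v,\tag{1.3}$$

$$x_k=\frac{(k-1)y_{k-1}-2z_k}{k+1},\qquad g_k=\frac{k\,f'(x_k)}{2\Theta\bar L},\qquad y_k=x_k-\frac{\|f'(x_k)\|_*}{\bar L}\,e(f'(x_k)).$$

The output is $y_N$.

The coupling of $x_k,y_k,z_k$ is the usual one /1, 14/, and Hölder gradients are handled as in /15/. The idea of making a new gradient nearly annihilate vectors built from earlier gradients goes back to /16/. The new element is (1.3), which replaces the derivative of a prox-function.

**3. Theorem 1.** *Let $X$ be reflexive and satisfy $G(q,K,C)$, where $K>1$ and $1<r<q\le2$. For $f\in\mathscr F(X)$ the method uses at most $N$ gradients and $C_1N$ evaluations of $e$, and its error is at most*

$$C_1LR^\sigma N^{-\omega(r)}.$$

*The constant $C_1$ depends only on $r,q,K,C$.*

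*Proof.* It suffices to treat $N=B^h$. There are at most $2N$ segments, and each requires at most $P+1$ evaluations of $e$. Each iteration requires one more. This gives the stated count.

Let $S=g_1+\dots+g_N$. Apply Lemma 1 to the segment of depth 0, then to those of depth 1, and so on. Writing $d(I)$ for the depth, we find

$$\|S\|_*^2\le\Gamma^h\sum_k\|g_k\|_*^2+\Lambda\sum_{d(I)\ge1}\Gamma^{d(I)-1}\sum_{v\in\mathcal V(I)}\langle S(I),v\rangle^2.$$

Expand each square $\langle S(I),v\rangle^2$. By (1.3), the cross terms total $2\sum\langle g_k,z_k\rangle$. The diagonal terms total at most $\Lambda P\Gamma^h\sum\|g_k\|_*^2$. Since $\Gamma^h=N^{2/r-1}$,

$$\|S\|_*^2\le2\sum_k\langle g_k,z_k\rangle+\Theta\sum_k\|g_k\|_*^2.\tag{1.4}$$

The Hölder condition and the inequality $u^\sigma/\sigma\le(u^2+1)/2$, with $u=\|y\|/b$, give

$$f(x+y)\le f(x)+\langle f'(x),y\rangle+\tfrac12\bar L\|y\|^2+\tfrac12Lb^\sigma.$$

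In particular,

$$f(y_k)\le f(x_k)-\|f'(x_k)\|_*^2/(2\bar L)+\tfrac12Lb^\sigma.\tag{1.5}$$

Put $a_k=k/(2\Theta\bar L)$ and $A_k=a_1+\dots+a_k$. Then $A_kx_k=A_{k-1}y_{k-1}-a_kz_k$ and $A_k/\bar L\ge\Theta a_k^2$. Let $x^*$ be a minimizer with $\|x^*\|\le R$. Convexity and (1.5) yield

$$A_kf(y_k)-A_{k-1}f(y_{k-1})-a_kf^*\le-\langle g_k,z_k+x^*\rangle-\tfrac12\Theta\|g_k\|_*^2+\tfrac12A_kLb^\sigma.$$

Summing and using (1.4), we obtain

$$A_N(f(y_N)-f^*)\le R\|S\|_*-\tfrac12\|S\|_*^2+\tfrac12NA_NLb^\sigma\le\tfrac12R^2+\tfrac12NA_NLb^\sigma.$$

Since $A_N\ge N^2/(4\Theta\bar L)$,

$$f(y_N)-f^*\le\tfrac52LNb^\sigma=\tfrac52(1+\Lambda P)^{\sigma/2}LR^\sigma N^{-\omega(r)}.$$

The theorem is proved.

*Note 1.* The method stores $O(\ln(N+1))$ vectors and functionals, and needs no values of $f$. The constant $C_1$ is very large, and no practical efficiency is claimed.

## 2. Unimprovability of the exponent.

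**1.** Let $E$ be any infinite-dimensional Banach space. In this section an unmarked norm of an element of $E^*$ is its norm in $E^*$. We denote by $\mathscr N_n(E,\eta)$ the set of norms on $\mathbb R^n$ for which some linear map $J:\mathbb R^n\to E^*$ satisfies

$$\|J\varphi\|\le\|\varphi\|_*\le(1+\eta)\|J\varphi\|\qquad\text{for all }\varphi.\tag{2.1}$$

These are the norms within a factor $1+\eta$ of an $n$-dimensional quotient of $E$.

An *$(N,M)$-method* may depend on $E,\eta,n,\nu,L,R$, but is not told the norm or the function. It evaluates $(f,f')$ at most $N$ times and $e$ at most $M$ times, in any order and at arbitrary arguments in $\mathbb R^n$. It then outputs a point. Its rules are arbitrary measurable functions of earlier answers and of random numbers. Where $e(\varphi)$ is not unique, the maximizer of least Euclidean length is returned.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $E$ be infinite-dimensional, $0<\eta\le1$, $N,M\ge1$, and*

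$$n\ge C_0\eta^{-2}N^4\ln(N+M).\tag{2.2}$$

*For every $(N,M)$-method there are a norm in $\mathscr N_n(E,\eta)$ and a function $f\in\mathscr F(\mathbb R^n,\|\cdot\|)$ on which, with probability at least $1/2$, the error is at least*

$$cLR^\sigma N^{-\omega(r_*)}.\tag{2.3}$$

*If $r_*>1$, then $c>0$ depends only on $E$. If $r_*=1$, then $c=c_0/\ln(N+1)$ with an absolute constant $c_0>0$.*

The proof occupies Paras. 2–5. We hide a basic sequence of $E^*$ along random directions, so that an evaluation of $f$ uncovers one new direction and evaluations of $e$ uncover none. Random chains and their local smoothing come from /5, 6, 17/. Hiding features of a convex body along random directions is familiar from /18/. The main task is to do this while keeping the norm close to a quotient of the given space.

**2.** We first find the sequence, by a blocking argument in the spirit of James and of Maurey and Pisier. Let $T$ be a power of 2, and put

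$$\gamma=\tfrac25T^{1/r_*-1}.$$

**Lemma 2.** *For any $K>1$ and any $m$, there is a $K$-basic sequence $h_1,\dots,h_m,g_1,\dots,g_T$ in $E^*$ such that $h_i\ne0$, $\|g_t\|\le1$, and*

$$\Big\|\sum\lambda_tg_t\Big\|\ge\gamma\sum\lambda_t\qquad\text{for all }\lambda_t\ge0.\tag{2.4}$$

*Proof.* Call a sequence *admissible* if some $m$ non-zero vectors can be placed before it so that the whole is $K$-basic. Admissibility survives deletion, scaling and grouping of terms. Let $\beta_k$ be the supremum of the norms of sums of admissible sequences of $k$ terms in the unit ball. It is non-decreasing in $k$, and $\beta_1=1$ by Dvoretzky's theorem. Any $K$-basic sequence of $k$ terms in the unit ball has a sum of norm at most $m+\beta_k$, as we see by separating its first $m$ non-zero terms.

Suppose the lemma is false. Take an admissible sequence of $2Tk$ terms in the unit ball, and a unit functional $w\in E^{**}$ which norms its sum. Divide the sequence into $2T$ consecutive groups of $k$ terms. Their sums $G_i$ satisfy $\|G_i\|\le\beta_k$.

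Select the $T$ groups with the largest values $w(G_i)$. Not all these values can be at least $\gamma\beta_k$, since the selected $G_i/\beta_k$ would then satisfy the lemma. So each unselected value is less than $\gamma\beta_k$. The selected groups together contribute at most $\beta_{Tk}$. Hence

$$\beta_{2Tk}\le\beta_{Tk}+T\gamma\beta_k.\tag{2.5}$$

Since $2^{1/r_*}-1\ge\sqrt2-1>2/5$, some $p>r_*$ satisfies $T^{1/p}+T\gamma\le(2T)^{1/p}$. The bound $\beta_k\le Tk^{1/p}$ is trivial for $k\le T$, and (2.5) extends it by induction to all powers of 2. Thus $m+\beta_k=O(k^{1/p})$. By (A), this contradicts (3). The lemma is proved.

The vectors $h_i$ supply the room in which the $g_t$ will be hidden. We use two results from /19/.

*Dvoretzky's theorem.* For any $k$ and $\varepsilon>0$, every normed space of sufficiently large dimension has a $k$-dimensional subspace within a factor $1+\varepsilon$ of Euclidean space.

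*Milman's theorem.* Given $n,m_0,\varepsilon$, let $m_1$ be sufficiently large. Then for any $m_0$ functions which are 1-Lipschitz on the unit sphere of $\mathbb R^{m_1}$, there is an $n$-dimensional subspace on whose unit sphere each function oscillates by at most $\varepsilon$. (The statement for one function is applied $m_0$ times.)

**Lemma 3.** *For any $n$ and $1<K\le2$, there are a $K$-basic sequence $g_1,\dots,g_T$ in the unit ball of $E^*$ satisfying (2.4), and a linear map $Z:\mathbb R^n\to E^*$, such that $|z|/2\le\|Zz\|\le|z|$ and*

$$\Big\|Zz'+\sum_{t\le k}a_tg_t\Big\|\le K^2\Big\|Zz+\sum_{t\le T}a_tg_t\Big\|\tag{2.6}$$

*for all $a\in\mathbb R^T$, $0\le k\le T$ and $|z'|\le|z|$.*

*Proof.* Put $\varepsilon=(K-1)/21$ and $m_0=\lceil(1+2/\varepsilon)^{T+1}\rceil$, and take $m_1$ from Milman's theorem. Apply Lemma 2 with $m$ so large that Dvoretzky's theorem gives a map $Z:\mathbb R^{m_1}\to\operatorname{span}\{h_i\}$ with $|z|/2\le\|Zz\|\le|z|$.

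Consider the pairs $(g,u)\in\operatorname{span}\{g_t\}\times\mathbb R$ with $\|g\|+|u|=1$. In this norm they have an $\varepsilon$-net of at most $m_0$ points. Apply Milman's theorem to the functions $z\mapsto\|g+uZz\|$ corresponding to the net, and restrict $Z$ to the resulting subspace, identified with $\mathbb R^n$. For every pair, the function now oscillates by at most $3\varepsilon$ on the unit sphere.

Let $\mu=\|g+uZz\|$ with $|z|=1$. The basic property gives $\|uZz\|\le2\mu$. Hence $|u|\le4\mu$ and $\|g\|\le3\mu$, so $\mu\ge1/7$. Any two values of the function therefore have ratio at most $1+21\varepsilon=K$. By homogeneity and convexity, $\|g+Zz'\|\le K\|g+Zz\|$ whenever $|z'|\le|z|$. Deleting the terms with $t>k$ costs one more factor $K$. The lemma is proved.

**3.** We now construct the norm. Let $T$ be the power of 2 with $N<T\le2N$.

If $r_*>1$, fix $q\in(1,r_*)$ and constants $K_0>1$, $C$ for which $E$ satisfies $G(q,K_0,C)$, and put $s=q/(q-1)$. If $r_*=1$, put $s=2+\ln T$, $q=s/(s-1)$, $K_0=2$ and $C=3$. Apply Lemma 3 with $K\le K_0$ and $K^2\le1+\eta/2$. In both cases $s\ge2$ and

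$$\Big\|\sum a_tg_t\Big\|\le C\|a\|_q.\tag{2.7}$$

In the second case this follows from $\|a\|_1\le T^{1/s}\|a\|_q$.

Let $u_1,\dots,u_T$ be Euclidean unit vectors in $\mathbb R^n$, and $U$ the matrix with these columns. Define

$$[\varphi]_t=\max_{|z|\le|\varphi|}\Big\|Zz+\sum_{i\le t}\langle\varphi,u_i\rangle g_i\Big\|,\qquad 
\|\varphi\|_{*,k}=\max_{0\le t\le k}\Big(1-\frac{\eta t}{4T}\Big)[\varphi]_t.\tag{2.8}$$

Each $[\cdot]_t$ is homogeneous, symmetric and subadditive. Comparing $z$ and $-z$ shows that $[\varphi]_t\ge|\varphi|/2$. So (2.8) defines norms, and $\|\cdot\|_{*,k}$ involves only $u_1,\dots,u_k$. We take $\|\cdot\|_*=\|\cdot\|_{*,T}$, and let $\|\cdot\|$ be its dual norm on $\mathbb R^n$.

Put $\theta=\eta/(360T^2)$. We call a vector $x$ *almost orthogonal* to $u_t$ if $|\langle x,u_t\rangle|\le\theta|x|$.

**Lemma 4.** *1) The norm $\|\cdot\|$ belongs to $\mathscr N_n(E,\eta)$.*

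*2) If $\varphi$ is almost orthogonal to all $u_t$ with $t>k$, then $\|\cdot\|_*$ and $\|\cdot\|_{*,k}$ give the same $e(\varphi)$.*

*3) If the $u_t$ are pairwise almost orthogonal, then*

$$\|U^{\mathsf T}x\|_s\le(C+3)\|x\|,\qquad |x|\le3\sqrt T\,\|x\|,\tag{2.9}$$

*and there is a point $x^\circ$ such that*

$$\langle u_t,x^\circ\rangle\ge2\ \text{ for all }t,\qquad \|x^\circ\|\le A:=10T^{1-1/r_*},\qquad |x^\circ|\le30T.\tag{2.10}$$

*Proof.* 1) Put $J\varphi=(1-\eta/4)(Z\varphi+\sum_{t\le T}\langle\varphi,u_t\rangle g_t)$. The term $t=T$ in (2.8) gives the left inequality of (2.1). The right one follows from (2.6), because $K^2/(1-\eta/4)\le1+\eta$.

2) Let $\varphi\ne0$. For $t>k$,

$$[\varphi]_t\le[\varphi]_k+T\theta|\varphi|\le(1+2T\theta)[\varphi]_k.$$

As $2T\theta<\eta/(4T)$, the $t$-th term of the second maximum in (2.8) is strictly less than the $k$-th. The two norms thus agree near $\varphi$. They have the same subdifferential there, and $e(\varphi)$ is its shortest element.

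3) We have $\|U^{\mathsf T}Ua-a\|_1\le T\theta\|a\|_1$ and $|Ua|\le\sqrt2\,|a|$. With (2.7), these give

$$\|Ua\|_*\le C\|a\|_q+T\theta\|a\|_1+\sqrt2\,|a|\le(C+3)\|a\|_q.$$

Moreover $\|\varphi\|_*\le\|U^{\mathsf T}\varphi\|_1+|\varphi|\le3\sqrt T\,|\varphi|$. By duality we obtain (2.9).

If $\lambda_t\ge0$ and $\sum\lambda_t=1$, then taking $t=T$, $z=0$ in (2.8) and using (2.4) gives

$$\|U\lambda\|_*\ge\tfrac34(\gamma-T\theta)\ge\gamma/2.$$

By the separation theorem, some $x$ with $\|x\|=1$ has $\langle u_t,x\rangle\ge\gamma/2$ for all $t$. Take $x^\circ=4x/\gamma$. The last bound in (2.10) follows from (2.9) and $r_*\le2$. The lemma is proved.

**4.** Next we construct the function. Give $Y=\mathbb R^T\times\mathbb R^n$ the norm $\|(y,z)\|_Y=(2\|y\|_s^2+2|z|^2)^{1/2}$. For $1\le t,k\le T$ put

$$\ell_t(y,z)=\Big(1-\frac t{2T}\Big)(1+|z|)-y_t,\qquad \Phi_k=\max\{0,\ell_1,\dots,\ell_k\},$$

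$$F_k(w)=\min_{v\in Y}\{\Phi_k(v)^\sigma+(12T)^\nu\|w-v\|_Y^\sigma\}.\tag{2.11}$$

Finally, let

$$Wx=\big(U^{\mathsf T}x,\ x/(30T)\big),\qquad f_k(x)=F_k(Wx),\qquad f=f_T.$$

The functions $\ell_t$ and $\Phi_k$ are convex and 1-Lipschitz on $Y$. Consequently $F_k$ is convex, and

$$\tfrac12\Phi_k^\sigma\le F_k\le\Phi_k^\sigma.\tag{2.12}$$

Since $F_k$ does not depend on the coordinates $y_t$ with $t>k$, the function $f_k$ involves only $u_1,\dots,u_k$.

**Lemma 5.** *All the $f_k$ are differentiable, and the following hold.*

*1) If $x$ is almost orthogonal to all $u_t$ with $t\ge k$, then $f(x)=f_k(x)$ and $f'(x)=f_k'(x)$.*

*2) If $x$ is almost orthogonal to $u_T$, then $f(x)\ge1/18$.*

*3) Let the $u_t$ be pairwise almost orthogonal. Then $f'$ has Hölder constant at most $L_1=384s(C+3)^2T^\nu$ in the norm $\|\cdot\|$. Also $f^*=0$, and the distance $\rho(x)$ to the set of minimizers satisfies $\rho(x)\le A\Phi_T(Wx)$. In particular, $\rho(0)\le A$.*

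*Proof.* The inequality $\|w+h\|^2+\|w-h\|^2\le2\|w\|^2+2(s-1)\|h\|^2$ holds in $\ell_s$ for $s\ge2$ /20/, and hence in $Y$. By concavity and subadditivity of the power $\sigma/2$,

$$\|w+h\|_Y^\sigma+\|w-h\|_Y^\sigma\le2\|w\|_Y^\sigma+2s\|h\|_Y^\sigma.$$

Use the minimizer in (2.11) for $w$ as a trial point for $w\pm h$. With $H=2s(12T)^\nu$ we get

$$F_k(w+h)+F_k(w-h)-2F_k(w)\le H\|h\|_Y^\sigma.$$

Thus $F_k$ is differentiable, and $F_k(w+h)$ exceeds the linearization at $w$ by at most $H\|h\|_Y^\sigma$. For $\|h\|_Y=\|w'-w\|_Y$, convexity then gives

$$\langle F_k'(w')-F_k'(w),h\rangle\le F_k(w'+h)-F_k(w)-\langle F_k'(w),w'+h-w\rangle\le4H\|h\|_Y^\sigma.$$

So $F_k'$ has Hölder constant at most $4H$.

1) Write $w=Wx=(y,z)$ and $\zeta=1+|z|$. By assumption, $|y_t|\le\zeta/(12T)$ for $t\ge k$. Let $v$ attain the minimum defining $F_k(w)$, and put $\mu=\Phi_k(v)$, $d=\|w-v\|_Y$. Moving $v$ towards $w$ cannot decrease the expression in (2.11). Hence $\mu^\nu\ge(12Td)^\nu$, that is, $d\le\mu/(12T)$.

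Suppose $\ell_t(v)>\mu$ for some $t>k$. Since $\ell_t(w)\le\zeta$, we have $\mu<\zeta+d$. Therefore $\mu\le2\zeta$ and $d\le\zeta/(6T)$. It follows that

$$\ell_k(v)-\ell_t(v)\ge\frac\zeta{2T}-\frac{2\zeta}{12T}-2d\ge0.$$

This contradicts $\ell_k(v)\le\mu$. Thus $\Phi_T(v)=\mu$, and $F_T(w)\le F_k(w)$. As $F_T\ge F_k$ everywhere, the values and the derivatives agree at $w$.

2) Here $\ell_T(Wx)\ge\zeta(1/2-1/(12T))\ge1/3$. Now use (2.12).

3) By (2.9), $\|Wx\|_Y\le2(C+3)\|x\|$, which gives the constant $L_1$. By (2.10),

$$\ell_t(W(x+\lambda x^\circ))\le\ell_t(Wx)-\lambda\qquad\text{for all }\lambda\ge0\text{ and all }t.$$

So the non-negative function $f$ vanishes at $x+\Phi_T(Wx)x^\circ$. Finally, $\Phi_T(0)\le1$. The lemma is proved.

**5.** *Proof of Theorem 2.* We present to the method the norm of Para. 3 and the function

$$\tilde f(x)=(L/L_1)(R/A)^\sigma f(Ax/R).$$

Define $\tilde f_k$ by the same scaling, which does not depend on $U$. Choose $u_1,\dots,u_T$ independently and uniformly on the Euclidean unit sphere.

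Consider an auxiliary run of the method, in which the $k$-th evaluation of the function is answered by $\tilde f_k$. An evaluation of $e$ made after exactly $k$ evaluations of the function is answered according to $\|\cdot\|_{*,k}$. If these answers leave a rule of the method undefined, or make it exceed its budget, the run stops with output 0.

In this run, any vector produced after exactly $k$ evaluations of the function is independent of $u_{k+1},\dots,u_T$. A fixed vector fails to be almost orthogonal to a uniform unit vector with probability at most $2\exp(-n\theta^2/2)$, by the standard bound on spherical caps. Let $\mathcal E$ be the event that

a) the $u_t$ are pairwise almost orthogonal;

b) for each $k$, every argument or output produced after exactly $k$ evaluations of the function is almost orthogonal to all $u_t$ with $t>k$.

These are at most $2T(M+T)$ conditions. By (2.2), with $C_0$ large enough,

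$$\mathbb P(\mathcal E)\ge1-4T(M+T)\exp(-n\theta^2/2)\ge1/2.$$

Fix $U$ for which the conditional probability of $\mathcal E$ is at least $1/2$. This $U$ satisfies a), so $\tilde f\in\mathscr F(\mathbb R^n,\|\cdot\|)$ by part 3) of Lemma 5.

On $\mathcal E$, part 2) of Lemma 4 and part 1) of Lemma 5 show, one evaluation at a time, that the true run coincides with the auxiliary run. Since $N<T$, the output is almost orthogonal to $u_T$. Its error is therefore at least

$$\frac{LR^\sigma}{18L_1A^\sigma}\ge\frac{c'}{s(C+3)^2}\,LR^\sigma N^{-(\nu+\sigma-\sigma/r_*)},$$

with an absolute constant $c'>0$. As $\nu+\sigma-\sigma/r_*=\omega(r_*)$, this is (2.3). The theorem is proved.

**6.** Call an exponent $\omega$ *attainable for $E$* if, for some $\eta>0$, there are $(N,M)$-methods for all $n$ and $N$ with the following two properties. First, $M$ is bounded by a polynomial in $n$ and $N$. Second, for all norms in $\mathscr N_n(E,\eta)$ and all $f\in\mathscr F$, the error is $O(LR^\sigma N^{-\omega})$ with probability greater than $1/2$, uniformly in $n$.

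**Corollary.** *For every infinite-dimensional Banach space $E$, the supremum of the attainable exponents is $\omega(r_*(E))$. Every smaller exponent is attained by a deterministic method with $M=O(N)$.*

*Proof.* For fixed $N$ and polynomial $M$, condition (2.2) holds when $n$ is large. So Theorem 2 excludes larger exponents.

If $E$ satisfies $G(q,K,C)$ and $1+\eta\le\sqrt K$, then by (2.1) every norm in $\mathscr N_n(E,\eta)$ satisfies $G(q,\sqrt K,\sqrt K C)$. When $r_*>1$, Theorem 1 thus gives every exponent $\omega(r)$ with $1<r<r_*$. When $r_*=1$, the conditional gradient method on the ball of radius $R$ has error $O(LR^\sigma N^{-\nu})$, see /5/, and $\nu=\omega(1)$. The corollary is proved.

*Note 2.* The tolerance $\eta$ can be moved from the norm to the oracle. The norm dual to $\|J\cdot\|$ is exactly that of a quotient of $E$, and $e(\varphi)/(1+\eta)$ maximizes $\varphi$ over its unit ball to within a factor $1+\eta$. So (2.3) also holds, with $c/4$ in place of $c$, for exact quotients with an oracle of this accuracy. We do not assert it when the quotient and the oracle are both exact.

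*Note 3.* Let $r_*>1$, and impose the strict minimum condition $f-f^*\ge l\rho^\sigma/\sigma$ of /1/. Used in the restart scheme of /1/, our method halves a known bound on the error in $O((L/l)^{1/\omega(r)})$ steps, for any $r\in(1,r_*)$. By (2.12) and Lemma 5, our hard function satisfies this condition with $L/l=O(N^{\omega(r_*)})$. Yet on $\mathcal E$ its error after $N$ steps is still at least $1/18$ of the initial error. In the present model, the power of $L/l$ therefore cannot be less than $1/\omega(r_*)$.

## 3. Examples.

We use the following facts from /20/. For $1<r\le2$, a space is $r$-smooth if and only if its modulus of convexity has power type $r/(r-1)$. This holds if and only if its dual norm $Q$ satisfies, for some $c$,

$$Q(\varphi+\psi)^r+Q(\varphi-\psi)^r\le2Q(\varphi)^r+2c\,Q(\psi)^r.\tag{3.1}$$

**1.** The first example shows that the exponent of /1/ survives, up to an arbitrarily small loss, when the dual norm is a maximum of smooth pieces unknown to the method.

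**Theorem 3.** *Let the norm of $E^*$ be $\max_{i\le k}Q_i$, where the seminorms $Q_i$ satisfy (3.1) with $1<r\le2$. Then for every $q\in(1,r)$ condition $G(q,K,C)$ holds with $K>1$ and $C$ depending only on $q,r,k,c$. In particular, $r_*(E)\ge r$.*

*Proof.* Let $\beta_N$ be the supremum of $\|g_1+\dots+g_N\|$ over all seminorms of this form, with the given $r,k,c$, and all 1-basic sequences in their unit balls. We first show that $\beta_N=O(N^a)$ for every $a>1/r$.

Let $Q$ satisfy (3.1), let $Q(\varphi)>0$, and let $w$ be a subgradient of $Q$ at $\varphi$. Bound $Q(\varphi-\psi)^r$ below using $w$, and $Q(\varphi+\psi)^r$ below using the tangent to $t^r$ at $t=Q(\varphi)$. Then (3.1) gives

$$0\le Q(\varphi+\psi)-Q(\varphi)-w(\psi)\le2c\,Q(\psi)^rQ(\varphi)^{1-r}.\tag{3.2}$$

Take a 1-basic sequence in the unit ball, with partial sums $S_t$, and put $p_t=(Q_1(S_t),\dots,Q_k(S_t))$. The numbers $\|S_t\|$ are non-decreasing. By the basic property, some subgradient of $\|\cdot\|$ at $S_t$ vanishes on all later terms. It is a convex combination of subgradients of those $Q_i$ which attain the maximum at $S_t$. Let $\lambda_t\in\mathbb R^k$ be the vector of weights, so that $\lambda_t\cdot p_t=\|S_t\|$.

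Consider a stretch of at most $d$ steps on which $\|S_t\|\ge\mu>0$. For $t\le t'$ in this stretch, (3.2) gives

$$0\le\lambda_t\cdot(p_{t'}-p_t)\le\varepsilon:=2c\beta_d^r\mu^{1-r}.$$

Let $t_0$ be the start of the stretch. Successively let $t_j$ be the first time in it at which the norm exceeds $\|S_{t_{j-1}}\|$ by at least $1+2\varepsilon$. The vectors $\Delta_j=(p_{t_j}-p_{t_{j-1}})/(1+2\varepsilon)$ satisfy

$$\lambda_{t_j}\cdot\Delta_j\ge1,\qquad |\lambda_{t_i}\cdot\Delta_j|\le\tfrac12\quad(i<j),\qquad \|\Delta_j\|_\infty\le d.$$

Let $\mathcal B_j$ be the convex hull of $\pm\lambda_{t_1},\dots,\pm\lambda_{t_j}$ and the $\ell_1$ ball of radius $1/(2d)$. The linear form $\Delta_j$ is at most $1/2$ in modulus on $\mathcal B_{j-1}$. It is at least $5/8$ on the subset $\frac34\lambda_{t_j}+\frac14\mathcal B_{j-1}$ of $\mathcal B_j$. Hence

$$\operatorname{vol}\mathcal B_j\ge(1+4^{-k})\operatorname{vol}\mathcal B_{j-1}.$$

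All the $\mathcal B_j$ lie in the unit $\ell_1$ ball, so there are $O(\ln2d)$ times $t_j$. The norm thus grows by $O((1+\varepsilon)\ln2d)$ over the stretch. Starting from the first time the norm reaches $\mu$, we conclude that

$$\beta_N\le\mu+1+O\big((N/d+1)(1+\beta_d^r\mu^{1-r})\ln2d\big).$$

Suppose $\beta_N=O(N^a)$ with $a>1/r$. Taking $d=\lceil\sqrt N\rceil$ and $\mu=N^{(a+1/r)/2}$ gives $\beta_N=O(N^{(a+1/r)/2}\ln N)$. Beginning with $a=1$ and repeating, we reach every $a>1/r$.

Now let $q<p<r$, and choose $B\ge2$ with $\beta_B<B^{1/p}$. The $k$-tuples of seminorms on $\mathbb R^B$ which satisfy (3.1) and are dominated by $\|\cdot\|_1$ form a compact set. Consequently, for some $K>1$, every $K$-basic sequence of $B$ terms in the unit ball has a sum of norm at most $B^{1/p}$. By grouping, $B^h$ such terms have a sum of norm at most $B^{h/p}$. It remains to apply (A). The theorem is proved.

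With $k=1$ we see that $r_*\ge r$ in every $r$-smooth space. For infinite-dimensional $L_p$, $1<p<\infty$, this and the consideration of disjointly supported functions give $r_*=\min\{2,p/(p-1)\}$, the exponent of /1/.

With $r=2$, the theorem covers a unit ball which is the convex hull of $k$ centred ellipsoids. Such a space is in general not $r$-smooth for any $r$. Nevertheless, for $\nu=1$ and any $\varepsilon>0$, Theorem 1 gives the error $O(LR^2N^{-2+\varepsilon})$, with a constant depending only on $k$ and $\varepsilon$.

**2.** The second example shows that even an equivalent Hilbert norm may bring no gain in the exponent.

**Theorem 4.** *Let $1<r<2$ and $D>1/\sin(\pi/r)$. There is a space $E$, within a factor $D$ of Hilbert space, which is $q$-smooth for every $q\in(1,r)$ and has $r_*(E)=r$.*

*Proof.* We combine Babenko's basis /21/, the angle estimate of Helson and Szegő /22/, complex interpolation, and Asplund's averaging of norms.

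For $0\le\beta<1/2$, let $H_\beta$ be the complex space $L_2$ on the unit circle with weight $w=|1-z|^{-2\beta}$. Let $P_k$ retain the Fourier frequencies not exceeding $k$.

The function $h=\cos(\pi\beta)(1-z)^{-2\beta}$ belongs to the Hardy space $H^1$, and $|\arg h|\le\pi\beta$. Hence $|w-h|\le w\sin\pi\beta$ on the circle. If $u,v$ are trigonometric polynomials with $P_ku=u$ and $P_kv=0$, then $\int v\bar uh=0$. It follows that $|(v,u)|\le\sin(\pi\beta)\|u\|\|v\|$ in $H_\beta$, and so $\|P_k\|\le1/\cos\pi\beta$.

Let $X_\beta$ be $H_\beta$ with the norm $\sup_k\|P_k\varphi\|_{H_\beta}$. This is within a factor $1/\cos\pi\beta$ of the original norm, and makes every $P_k$ a contraction.

Put $\alpha=1/r-1/2$, so that $\cos\pi\alpha=\sin(\pi/r)$. Choose $\beta_j\in(\alpha,1/2)$ tending to $1/2$, and put

$$\vartheta_j=\alpha/\beta_j,\qquad 1/q_j=(1+\vartheta_j)/2,\qquad 1/s_j=(1-\vartheta_j)/2.$$

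Then $q_j\to r$. Let $Y_j=[H_0,X_{\beta_j}]_{\vartheta_j}$ be the complex interpolation space. Since $[L_2,L_2(w)]_\vartheta=L_2(w^\vartheta)$, see /23, Chapter 5/, $Y_j$ is $H_\alpha$ with an equivalent norm. The $P_k$ are contractions on it.

The map $(x,y)\mapsto(x+y,x-y)$ has norm $\sqrt2$ on $\ell_2^2(H_0)$, and norm 1 from $\ell_1^2(X_{\beta_j})$ to $\ell_\infty^2(X_{\beta_j})$. By interpolation, its norm from $\ell_{q_j}^2(Y_j)$ to $\ell_{s_j}^2(Y_j)$ is at most $2^{1/s_j}$. Passing to the adjoint and using $q_j\le2$, we find that the norm $\|\cdot\|_j$ of $Y_j^*$ satisfies

$$\Big\|\frac{x+y}2\Big\|_j^{s_j}+\Big\|\frac{x-y}2\Big\|_j^{s_j}\le\Big(\frac{\|x\|_j^2+\|y\|_j^2}2\Big)^{s_j/2}.\tag{3.3}$$

Let $E$ be $H_\alpha^*$, regarded as a real space, with

$$\|x\|^2=\|x\|_{X_\alpha^*}^2+\sum_j\varepsilon_j\|x\|_j^2.$$

Choose the $\varepsilon_j>0$ so small that $E$ is within a factor $D$ of Hilbert space. For unit vectors $x,y$ and each $j$,

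$$1-\Big\|\frac{x+y}2\Big\|^2\ge\varepsilon_j\Big(\frac{\|x\|_j^2+\|y\|_j^2}2-\Big\|\frac{x+y}2\Big\|_j^2\Big)\ge c_j\|x-y\|^{s_j},\qquad c_j>0.$$

The last step uses (3.3), the equivalence of the norms, and the Lipschitz property of $t^{s_j/2}$ on bounded intervals. Thus $E$ is $q_j$-smooth for every $j$, and hence $q$-smooth for every $q\in(1,r)$. By Theorem 3, $r_*\ge r$.

The adjoints of the $P_k$ are contractions on $E$. So $z,z^2,\dots,z^N$ is a 1-basic sequence in $E^*$, and its terms have uniformly bounded norms. Integration over $|\arg z|\le1/N$ shows that its sum has norm at least a constant times $N^{1/2+\alpha}=N^{1/r}$. Hence $r_*\le r$. The theorem is proved.

For this space, all norms in $\mathscr N_n(E,\eta)$ are within a factor $D(1+\eta)$ of Euclidean norms. Let $\nu=1$. A method that knows the whole norm then attains the order $N^{-2}$. By the Corollary, a method with polynomially many evaluations of $e$ cannot exceed the exponent $3-2/r$, which the method of /1/ already approaches in $E$. This exponent runs through the whole interval $(1,2)$. The choice $r=6/5$ gives the value $4/3$ stated in the Introduction for $D>2$.
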